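\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator*{\kmax}{k-max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for averages of order statistics]{A short proof of the estimates for averages of order statistics of bivariate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lechner, Passenbrunner and Prochno compared the expected sum of the $\ell$ largest values of a bivariate function along a random map with the integral of its decreasing rearrangement over $[0,\ell]$. They assumed that the coordinates of the map have a common law and that the law of each pair of coordinates is at most $C_G$ times the product law. We derive their theorem from the layer cake formula and one application of the Cauchy--Schwarz inequality. The constants improve to $1/(1+C_G)$ and $1$. For integer $C_G$, these are the best constants that depend on $C_G$ alone.
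\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main results}

In \cite{KS}, S.~Kwapie\'n and C.~Sch\"utt showed that the largest modulus of an entry on a random permutation diagonal of an $n\times n$ matrix is, on average, comparable to the mean of the $n$ largest moduli in the matrix. Estimates of this kind were used by Y.~Gordon, A.~Litvak, C.~Sch\"utt and E.~Werner \cite{GLSW} to describe
\[
  \E\sum_{k=1}^{\ell}\kmax_{1\leq i\leq n}|x_iX_i|,\qquad 1\leq \ell\leq n,
\]
by an Orlicz norm of $x\in\R^n$ when the $X_i$ are independent and identically distributed. Here $\kmax$ stands for the $k$-th largest term, counted with multiplicity.

R.~Lechner, M.~Passenbrunner and J.~Prochno found that information on pairs of coordinates is enough. They treated matrices in \cite{LPP1}, and functions $a$ on $\{1,\dots,n\}\times\Omega$, for an arbitrary probability space $\Omega$, in \cite{LPP2}. The purpose of this note is to give a short proof of the main theorem of \cite{LPP2}. Below, $a^*$ is the decreasing rearrangement of $|a|$ with respect to the product of the counting measure and $\mu$.

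\begin{thm}\label{thm:main}
Let $(\Omega,\mu)$ be a probability space, $I=\{1,\dots,n\}$ and $C_G\geq 1$. Let $\Pro$ be a probability measure on a set $G$ of maps $g:I\to\Omega$ such that
\begin{enumerate}[(i)]
\item $\Pro(g(i)\in A)=\mu(A)$,
\item $\Pro(g(i)\in A,\ g(j)\in B)\leq C_G\,\mu(A)\mu(B)$ for $i\neq j$,
\end{enumerate}
whenever $i,j\in I$ and $A,B\subset\Omega$ are measurable. Then every measurable $a:I\times\Omega\to\R$ and every integer $1\leq\ell\leq n$ satisfy
\begin{equation}\label{eq:main}
  \frac{1}{1+C_G}\int_0^\ell a^*(t)\dif t
  \leq \E\sum_{k=1}^{\ell}\kmax_{1\leq i\leq n}|a(i,g(i))|
  \leq \int_0^\ell a^*(t)\dif t .
\end{equation}
\end{thm}

The space $\Omega$ may have atoms, and the integrals may be infinite. The hypotheses are those of \cite[Theorem 1.1]{LPP2}, where the constants are $1/(48(1+2C_G)^2)$ and $6(1+2C_G)$. For integer $C_G$, the constants in \eqref{eq:main} cannot be improved uniformly in $n$ and $\ell$ (Proposition~\ref{prop:optimal}).

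Taking the uniform measure on a finite set for $\mu$, we recover \cite[Theorem 1.1]{LPP1} with better constants.

\begin{cor}
Suppose that (i) and (ii) hold for the uniform measure on $\Omega=\{1,\dots,N\}$. Let $s(1)\geq\dots\geq s(nN)$ be the moduli of the entries of $a\in\R^{n\times N}$. Then, for every integer $1\leq\ell\leq n$,
\[
  \frac{1}{(1+C_G)N}\sum_{j=1}^{\ell N}s(j)
  \leq \E\sum_{k=1}^{\ell}\kmax_{1\leq i\leq n}|a_{ig(i)}|
  \leq \frac1N\sum_{j=1}^{\ell N}s(j).
\]
\end{cor}

The closest later result for general $\ell$ is due to R.~Lata{\l}a and M.~Strzelecka \cite{LS}. For an integrable random vector $X=(X_1,\dots,X_n)$ they introduced
\[
  t(\ell,X)=\inf\Big\{t>0:\sum_{i=1}^n\E|X_i|\mathbf 1_{\{|X_i|\geq t\}}\leq \ell t\Big\}.
\]
They showed that the expected sum of the $\ell$ largest $|X_i|$ is at most $2\ell\,t(\ell,X)$. When the joint tails of pairs are at most $\alpha$ times the products of the tails, they reversed this bound with a constant of order $\alpha^{-2}$ \cite[Theorem 2]{LS}. Our argument also gives their lower bound, in the following form.

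\begin{thm}\label{thm:vectors}
Let $\alpha\geq1$ and let $X_1,\dots,X_n$ be integrable random variables with
\[
  \Pro(|X_i|\geq u,\ |X_j|\geq u)\leq\alpha\,\Pro(|X_i|\geq u)\,\Pro(|X_j|\geq u),
  \qquad i\neq j,\ u>0.
\]
Then, for every integer $1\leq \ell\leq n$,
\[
  \E\sum_{k=1}^{\ell}\kmax_{1\leq i\leq n}|X_i|\geq\frac{\ell\,t(\ell,X)}{1+\alpha}.
\]
\end{thm}

The proof in \cite{LPP2} breaks ties among the values of $a$ by Sierpi\'nski's theorem, applies the Paley--Zygmund inequality in several ranges, and compares $a$ with an averaged function by means of signed measures. The proof in \cite{LS} estimates a truncated sum and its remainder, reduces small $\ell$ to large $\ell$, and removes atoms by smoothing. We need none of these steps. If $Z_u$ counts the sampled values above the level $u$, then the two quantities compared in \eqref{eq:main} are exactly
\[
  \int_0^\infty\E\min\{Z_u,\ell\}\dif u
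  \qquad\text{and}\qquad
  \int_0^\infty\min\{\E Z_u,\ell\}\dif u,
\]
and a single inequality (Lemma~\ref{lem:count}) compares the integrands for all $u$ and $\ell$.

The ingredients have a history. The layer cake formula is classical. Its version for vectors appears in \cite[Lemma 8]{LS}, and second moments of counting variables are used in \cite{LPP1,LPP2,LS}. For $\ell=1$, Lemma~\ref{lem:count} comes down to the inequality of K.~L.~Chung and P.~Erd\H{o}s \cite{CE}. A.~Kontorovich \cite[Propositions 2 and 4]{K} integrated that inequality over levels to bound the expected maximum of pairwise independent variables (see also \cite{BCK}). In the independent case, a level-by-level reduction for general $\ell$ was used by Q.~Yan \cite{Y}, and the bound $\E\min\{Z,\ell\}\geq \ell\,\E Z/(\ell+\E Z)$ for sums $Z$ of independent Bernoulli variables is recorded in \cite[Section 5]{L}. What we add is the pointwise inequality \eqref{eq:pointwise}. It lets the Chung--Erd\H{o}s argument handle every $\ell$ directly, using pairs only.

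Section~\ref{sec:prel} fixes notation and recalls the layer cake formula, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The last two sections, which that proof does not use, contain the proof of Theorem~\ref{thm:vectors} and the examples showing optimality.

\section{Notation and preliminaries}\label{sec:prel}

For a measurable real function $f$ on a finite measure space $(R,\rho)$ and $u,t\geq0$, put
\[
  F_f(u)=\rho(|f|>u),\qquad f^*(t)=\inf\{u\geq0:F_f(u)\leq t\}.
\]
Since $F_f$ is non-increasing and right-continuous, $u<f^*(t)$ holds if and only if $t<F_f(u)$. Computing the area of $\{(t,u):0\leq t<\ell,\ 0\leq u<f^*(t)\}$ in two ways gives the layer cake formula
\begin{equation}\label{eq:layer}
  \int_0^\ell f^*(t)\dif t=\int_0^\infty\min\{F_f(u),\ell\}\dif u.
\end{equation}
For a vector $y\in\R^n$, viewed as a function on $I$ with the counting measure, $y^*$ equals $\kmax_i|y_i|$ on $[k-1,k)$. In this case \eqref{eq:layer} reads
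\begin{equation}\label{eq:layer-vector}
  \sum_{k=1}^\ell\kmax_{1\leq i\leq n}|y_i|
  =\int_0^\infty\min\big\{\#\{i:|y_i|>u\},\,\ell\big\}\dif u.
\end{equation}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{A preparatory lemma}

\begin{lemma}\label{lem:count}
Let $Z$ be a random variable with values in $\{0,\dots,n\}$ and mean $m$. If $C\geq0$ and $\E[Z(Z-1)]\leq Cm^2$, then, for every $\ell\geq1$,
\[
  \frac{\min\{m,\ell\}}{1+C}\leq\E\min\{Z,\ell\}\leq\min\{m,\ell\}.
\]
\end{lemma}

\begin{proof}
The upper bound is clear. For the lower bound we may assume $m>0$. We have $\ell Z=\min\{Z,\ell\}\max\{Z,\ell\}$, and $\max\{Z,\ell\}\leq Z-1+\ell$ unless $Z=0$. Therefore
\begin{equation}\label{eq:pointwise}
  \ell Z^2\leq\min\{Z,\ell\}\cdot Z(Z-1+\ell).
\end{equation}
Take square roots, then expectations. The Cauchy--Schwarz inequality gives
\[
  \ell m^2\leq\E\min\{Z,\ell\}\cdot(Cm^2+\ell m),
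\]
and so
\[
  \E\min\{Z,\ell\}\geq\frac{\ell m}{Cm+\ell}
  \geq\frac{\ell m}{(1+C)\max\{m,\ell\}}=\frac{\min\{m,\ell\}}{1+C}.\qedhere
\]
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $u\geq0$, and let
\[
  A_i=\{\omega\in\Omega:|a(i,\omega)|>u\},\qquad Z_u(g)=\#\{i:g(i)\in A_i\}.
\]
By (i), $\E Z_u=\sum_i\mu(A_i)=F_a(u)$. By (ii),
\[
  \E[Z_u(Z_u-1)]=\sum_{i\neq j}\Pro(g(i)\in A_i,\ g(j)\in A_j)\leq C_G\,F_a(u)^2.
\]
Hence Lemma~\ref{lem:count} yields
\[
  \frac{\min\{F_a(u),\ell\}}{1+C_G}\leq\E\min\{Z_u,\ell\}\leq\min\{F_a(u),\ell\}.
\]
Now integrate over $u\in[0,\infty)$. By \eqref{eq:layer}, the outer terms become the outer terms of \eqref{eq:main}. By Tonelli's theorem and \eqref{eq:layer-vector} with $y_i=a(i,g(i))$, the middle term becomes the middle term of \eqref{eq:main}.
\end{proof}

\section{An application to random vectors}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
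For $u>0$, let $Z_u=\#\{i:|X_i|\geq u\}$ and $m(u)=\E Z_u$. The hypothesis gives $\E[Z_u(Z_u-1)]\leq\alpha\,m(u)^2$. Replacing $>$ by $\geq$ in \eqref{eq:layer-vector} changes the integrand at finitely many points only. Thus Lemma~\ref{lem:count} gives, as before,
\[
  \E\sum_{k=1}^{\ell}\kmax_{1\leq i\leq n}|X_i|\geq\frac{T}{1+\alpha},
  \qquad\text{where}\quad T=\int_0^\infty\min\{m(u),\ell\}\dif u<\infty.
\]
Let $t>T/\ell$. As $m$ is non-increasing, $t\min\{m(t),\ell\}\leq T<\ell t$, which forces $m(t)<\ell$. So the integrand of $T$ is at least $m(t)$ on $(0,t]$ and equals $m(u)$ for $u>t$. Consequently,
\[
  \sum_{i=1}^n\E|X_i|\mathbf 1_{\{|X_i|\geq t\}}
  =t\,m(t)+\int_t^\infty m(u)\dif u\leq T<\ell t,
\]
and $t(\ell,X)\leq t$. Letting $t$ decrease to $T/\ell$, we get $\ell\,t(\ell,X)\leq T$.
\end{proof}

\section{Optimality of the constants}

The upper bound in \eqref{eq:main} is an equality for constant $a$. For the lower bound we use a distribution which, for $K=1$, appears in \cite[Section 2]{K}.

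\begin{proposition}\label{prop:optimal}
Let $K\geq1$ and $n\geq K+2$ be integers. There are $\Omega$, $\mu$, $G$ and $\Pro$ satisfying (i) and (ii) with $C_G=K$, and a function $a$, such that
\[
  \int_0^1a^*(t)\dif t=1
  \qquad\text{and}\qquad
  \E\max_{1\leq i\leq n}|a(i,g(i))|=\frac{n}{n-1}\cdot\frac1{1+K}.
\]
In particular, for integer $C_G$, the factor $1/(1+C_G)$ in \eqref{eq:main} cannot be replaced by a larger one that depends only on $C_G$.
\end{proposition}

\begin{proof}
Put $p=1/(n-1)\leq1/2$ and $q=np/(1+K)<1$. Let $\Omega=\{0,1\}$, $\mu(\{1\})=p$ and $G=\Omega^I$. With probability $q$, let $g$ be the indicator of a uniformly chosen subset of $I$ with $K+1$ elements, and otherwise let $g=0$. Then $\Pro(g(i)=1)=q(K+1)/n=p$, which is (i). For $i\neq j$,
\begin{align*}
  \Pro(g(i)=1,\ g(j)=1)&=q\,\frac{(K+1)K}{n(n-1)}=Kp^2,\\
  \Pro(g(i)=1,\ g(j)=0)&=p-Kp^2\leq Kp(1-p),\\
  \Pro(g(i)=0,\ g(j)=0)&=1-2p+Kp^2\leq K(1-p)^2,
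\end{align*}
and (ii) follows by symmetry and summation. For $a(i,\omega)=\omega$ we have $a^*=\mathbf 1_{[0,np)}$ with $np>1$, while $\E\max_i a(i,g(i))=q$. The last assertion follows by letting $n\to\infty$.
\end{proof}

\end{document}
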